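\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}
\title{A Nested Tiered Move for Exact Minimization of Non-submodular Pairwise Energies\\ with Regular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise energies on the pixel grid underlie many methods for segmentation, stereo and stitching. With three or more labels they are NP-hard to minimize. The tiered moves of Vineet, Warrell and Torr accept non-submodular pairwise terms, but their guarantee is only approximate, and holds only against labelings of a special shape.

We introduce {\em nested tiered moves}, and prove that a single such move finds the {\em global minimum} when the data terms are regular. The pairwise terms must be zero on equal labels and lie between $\lambda$ and $\kappa\lambda$ otherwise. They need not be submodular, metric, symmetric or the same on different edges. For fixed $\kappa$ and a fixed regularity parameter, the time is polynomial in the image side $n$ and the number of labels. Data are regular if they come from an unknown scene with boundedly many label changes per row and column, however weak its contrast. They remain so under an adversarial bias of $O(\lambda/n)$ per pixel and arbitrary outliers of bounded linear density. With high probability they also tolerate Gaussian noise of order $\lambda/(\log n)^{3/4}$, for polynomially many labels. For regular data on planar graphs with edge weights of polynomial range, we give an exact quasi-polynomial algorithm. The growth of our exponents with $\kappa$, with the regularity parameter and with the weight range is optimal, unless $s$-Clique can be solved with exponent $o(s)$.
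\end{abstract}

\begin{IEEEkeywords}
Energy minimization, Markov random fields, Exact inference, Tiered moves, Dynamic programming
\end{IEEEkeywords}

\section{Introduction}

Segmentation, stereo, stitching and denoising are routinely posed as the task of giving each pixel one of $K$ labels. A random field scores each labeling by adding data terms, which measure the fit at single pixels, to pairwise terms, which charge for changes of label between neighbours. The desired labeling is one of least energy.

Finding it is NP-hard already for the Potts model \cite{bvz}, and general energies on planar graphs cannot even be approximated usefully \cite{li}. The known exact methods each need a strong restriction. Graph cuts need submodular binary terms or convex terms on ordered labels \cite{kz,ishikawa}. Dynamic programming across an $n\times n$ grid takes about $K^n$ steps. Planar multiway cut is polynomial when there are few terminals, or when they lie on few faces \cite{dahlhaus,kleinmarx,pandey}, but it has Potts costs and no other data terms. Linear programming solves Potts instances whose optimum is stable under large changes of the weights \cite{lang}. Partial optimality methods \cite{kovtun,combilp} fix the pixels on which the data are decisive, and have no polynomial bound when the data are ambiguous over a wide area. Pairwise terms that are learnt, or that depend on both position and labels, are typically neither Potts nor submodular.

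One therefore turns to approximate methods. Expansion moves \cite{bvz} and linear programming \cite{kt} have multiplicative bounds for metric terms. On planar graphs there are approximation schemes for maximization \cite{fox} and for certain classes of minimization problems \cite{mezei}. Vineet, Warrell and Torr \cite{vwt} observed that the tiered labeling algorithm of Felzenszwalb and Veksler \cite{fv} yields a move which can be optimized for {\em any} pairwise terms. They proved that its local minima are within a factor $2\kappa$ of the best labeling whose regions meet each column in an interval, where $\kappa$ is the largest ratio of non-zero pairwise costs on an edge. They pointed out that one cannot tell whether the optimum has this shape, and that the gap is otherwise unbounded. Yet in their experiments the moves often reached the global minimum.

This suggests a route to exact inference that is independent of submodularity: prove from the energy itself that its minimizers have few breakpoints along suitable lines, and then search all labelings of that kind. We carry this out. The main result (Theorems 1--3) is as follows. Suppose that a change of label always costs between $\lambda$ and $\kappa\lambda$, and that equal labels cost nothing. Suppose that each data term is minimized, possibly with ties, by an unknown scene that changes label at most $\gamma$ times on each row and column. Let an adversary add a bias of range $\delta$ to every data term, and overwrite the data terms on the image frame and on a set with at most $\omega s$ pixels in each $s\times s$ square. Then one nested tiered move finds a global minimum, in time
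\begin{equation}\label{eq:main}
(nK)^{O(\kappa(1+\gamma+\omega)+\delta n/\lambda)} .
\end{equation}
The same holds with high probability for noisy data, provided $\lambda$ exceeds the noise level by a logarithmic factor. The minimizer need not be unique, stable or close to the scene, and its regions need not be convex. As far as we know, no polynomial exact algorithm was available under these assumptions even for the three-label Potts model.

We also treat the full class of pairwise terms in the theorem of \cite{vwt}, where $\kappa$ bounds the ratio on each edge separately. For regular data on any planar graph we obtain an exact algorithm whose exponent is logarithmic in the size of the graph and the range of the edge weights (Theorem 4). Reductions from Clique show that the dependence on $\kappa$, $\gamma$, $\delta n/\lambda$ and the weight range cannot be improved without a corresponding improvement for Clique (Theorem 5).

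Several ingredients are borrowed. Bounding boundary length in every window by comparison with a competitor is classical for segmentation functionals \cite{morel}. Dynamic programming over rectangles whose sides are crossed few times is the method of Mitchell \cite{mitchell} and Arora \cite{arora}, who first modify the solution and so obtain approximations. Closest in spirit is the work of de Berg et al.\ \cite{deberg}, where a packing property of optimal tours gives an exact subexponential algorithm for Euclidean TSP. Further tools are credited where they are used.

Sec.~\ref{sec:tiered} fixes notation and recalls tiered moves. Sec.~\ref{sec:move} defines nested moves, and Sec.~\ref{sec:analysis} establishes their optimality and complexity. Sec.~\ref{sec:data} shows that data from scenes are regular, Sec.~\ref{sec:planar} handles general weights, and Sec.~\ref{sec:lower} gives the lower bounds. Sec.~\ref{sec:disc} discusses limitations.

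\subsection{Tiered Moves}\label{sec:tiered}

Let $G=(P,\Nb)$ be a graph on $N$ pixels, and let $L$ be a set of $K\ge2$ labels. Except in Sec.~\ref{sec:planar}, $G$ is the 4-connected grid with $m$ rows and $n$ columns, $2\le m\le n$. Its {\em frame} consists of the first and last rows and columns. The energy of $f\in L^P$ is
\begin{equation}\label{eq:mrf}
E(f)=\sum_{p\in P}D_p(f_p)+\sum_{pq\in\Nb}V_{pq}(f_p,f_q).
\end{equation}
All terms are finite, so hard constraints are modelled by large constants. An edge $pq$ is a {\em break} of $f$ if $f_p\ne f_q$.

A {\em move} is a vector $u\in(L\cup\{\circ\})^P$. Applied to a current labeling $f$, it gives the labeling $\mathbb T(f,u)$ that equals $f_p$ where $u_p=\circ$ and $u_p$ elsewhere. For fixed $f$, the function $u\mapsto E(\mathbb T(f,u))$ is again of the form (\ref{eq:mrf}), with $K+1$ labels. In a tiered move \cite{vwt}, each column has one interval carrying a single label, and $\circ$ above and below it. A column therefore has polynomially many states, and the best move is found by dynamic programming from left to right \cite{fv}.

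\section{Nested tiered move-making algorithm}\label{sec:move}

A tiered move has few breaks on {\em every} column. This is too much to ask of a minimizer, since one boundary may weave across a column many times. We ask only for few breaks on {\em some} row or column, and then recurse on both sides.

A {\em box} is a set $R=[i,i']\times[j,j']$ of pixels with $i<i'$ and $j<j'$. A {\em cell} is a $2\times2$ box. For $j<c<j'$, the {\em cut} $[i,i']\times\{c\}$ splits $R$ into the boxes $[i,i']\times[j,c]$ and $[i,i']\times[c,j']$. These share the pixels of the cut and partition the cells of $R$. Cuts along rows are defined likewise.

Fix an integer $t\ge2$. Every vector is {\em $t$-nested} on a cell. It is $t$-nested on a larger box if some cut contains at most $t$ of its breaks and it is $t$-nested on both resulting boxes. A {\em nested tiered move} is a move that is $t$-nested on the whole image. A tiered move is 2-nested: cut along every column, and then along the rows of each strip. The same holds for horizontal tiered moves.

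To find the best move, assign each term of the move energy to one cell that contains its pixels. Let $E_R$ be the sum of the terms assigned to the cells of $R$. The {\em border} of $R$ consists of its top side if $i>1$, its bottom side if $i'<m$, its left side if $j>1$, and its right side if $j'<n$. A {\em state} of $R$ is a labeling $\beta$ of its border, by $L\cup\{\circ\}$, with at most $t$ breaks on each of these sides.

For a cell $R$, let $F(R,\beta)$ be the minimum of $E_R$ over the extensions of $\beta$. For a larger box, let
\begin{equation}\label{eq:dp}
F(R,\beta)=\min_{C,\,\chi}\;F(R_1,\beta_1)+F(R_2,\beta_2).
\end{equation}
Here $C$ is a cut splitting $R$ into $R_1$ and $R_2$, and $\chi$ is a labeling of $C$ with at most $t$ breaks that agrees with $\beta$ on common pixels. The labeling $\beta_h$ is the restriction of $\beta\cup\chi$ to the border of $R_h$. It is a state, because each border side of $R_h$ is either $C$ or part of a border side of $R$. Alg.~1 collects the steps.

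\begin{algorithm}[t]
\SetKwInOut{Input}{input}
\Input{Energy $E$, labeling $f$, integer $t$}
Form the move energy and assign its terms to cells\;
\ForEach{box $R$, in order of increasing size}{
 Compute $F(R,\beta)$ for every state $\beta$\;}
Trace back from $F(P,\emptyset)$ to obtain a move $u$\;
Return $\mathbb T(f,u)$\;
\caption{Nested tiered move}
\end{algorithm}

\section{Algorithm properties and analysis}\label{sec:analysis}

Alg.~1 accepts any pairwise energy, and can be iterated like any other move. We now show that for regular energies no iteration is needed.

\subsection{Optimality}\label{sec:opt}

The following definitions apply to any graph. We assume that there are weights $w_{pq}>0$ and a number $\kappa\ge1$ with
\begin{equation}\label{eq:class}
V_{pq}(l,l)=0,\qquad w_{pq}\le V_{pq}(l,l')\le\kappa w_{pq}\quad(l\ne l').
\end{equation}
These are exactly the pairwise terms of Theorem 1 in \cite{vwt}. For $S\subseteq P$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $w(\partial S)$ be its weight. Put $d_p=w(\partial\{p\})$. Let $b_f(S)$ be the weight of the breaks of $f$ with both ends in $S$.

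We fix a set $Z\subseteq P$ on which the data terms are unrestricted. A labeling $f$ is {\em $\tau$-light} if
\begin{equation}\label{eq:light}
b_f(S)\le\tau\,w(\partial S)\qquad\text{for all }S\subseteq P\setminus Z.
\end{equation}
By the {\em uniform grid} we mean the case in which $G$ is the grid, $Z$ is its frame, and every $w_{pq}$ equals one number $\lambda$. The pairwise terms themselves may still differ from edge to edge.

\textbf{Definition.} An energy satisfying (\ref{eq:class}) is {\em $\Lambda$-regular} if there are a labeling $g$ and numbers $r_p\in[0,\infty]$ such that, for all $S\subseteq P\setminus Z$ and all labelings $f$,
\begin{multline}\label{eq:R1}
\sum_{p\in S}\big(D_p(g_p)-D_p(f_p)\big)\\
\le\sum_{p\in S}r_p+\tfrac12\big(b_f(S)+b_g(S)+w(\partial S)\big),
\end{multline}
\begin{equation}\label{eq:R2}
\kappa\,b_g(S)+\sum_{p\in S}\min\{r_p,\kappa d_p\}\le\Lambda\,w(\partial S).
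\end{equation}

One should think of $g$ as the scene and of $r_p$ as the systematic error of the data at $p$. The last term of (\ref{eq:R1}) absorbs noise. The algorithm is told neither $g$ nor $r$.

\textbf{Theorem 1.} \textit{On any graph, every minimizer of a $\Lambda$-regular energy is $(3\kappa+4\Lambda)$-light. On the uniform grid it is also $t$-nested, for every $t\ge\lfloor12\kappa+16\Lambda\rfloor+2$.}

\textit{Proof:} Let $f$ be a minimizer and let $S\subseteq P\setminus Z$. Put
\[
U=\{p\in S: r_p\le\kappa d_p\},\quad r=\sum_{p\in U}r_p,\quad h=\sum_{p\in S\setminus U}d_p .
\]
Then
\begin{equation}\label{eq:US}
w(\partial U)\le w(\partial S)+h,\qquad b_f(S)\le b_f(U)+h .
\end{equation}
Let $f'$ equal $g$ on $U$ and $f$ elsewhere. By (\ref{eq:class}), passing from $f$ to $f'$ raises the pairwise terms by at most $\kappa b_g(U)+\kappa w(\partial U)-b_f(U)$. We bound the change in the data terms by (\ref{eq:R1}) for $U$, and get
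\begin{align*}
0&\le E(f')-E(f)\\
&\le r-\tfrac12b_f(U)+(\kappa+\tfrac12)\big(b_g(U)+w(\partial U)\big).
\end{align*}
Since $\kappa\ge1$, this gives $b_f(U)\le2r+3\kappa(b_g(S)+w(\partial U))$. By (\ref{eq:US}) and then (\ref{eq:R2}),
\begin{align*}
b_f(S)&\le3\kappa\,w(\partial S)+4\big(\kappa b_g(S)+r+\kappa h\big)\\
&\le(3\kappa+4\Lambda)\,w(\partial S).
\end{align*}
This is the first claim.

For the second, put $\tau=3\kappa+4\Lambda$. It suffices to find, in every box that is not a cell, a cut with at most $4\tau+2$ breaks. Let the box be $a$ cells high and $b$ cells wide. By symmetry assume $a\le b$, so that $b\ge2$. If $a=1$, any vertical cut has only one edge.

Otherwise let $S$ be the $(a-1)\times(b-1)$ block of pixels strictly inside the box. It avoids the frame, and $|\partial S|\le4(b-1)$. By lightness, $S$ contains at most $4\tau(b-1)$ breaks. One of its $b-1$ columns therefore contains at most $4\tau$. The cut along this column has just two further edges. \qedbox

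\subsection{Complexity}\label{sec:complex}

Every vector is $n$-nested, so we may take $t\le n$.

\textbf{Theorem 2.} \textit{For any pairwise energy on the grid, Alg.~1 finds an optimal $t$-nested move in $O(n^6M^5)$ arithmetic and table operations, where $M=(K+1)^{t+1}(en/t)^t$.}

\textit{Proof:} We claim that $F(R,\beta)$ is the minimum of $E_R$ over the vectors that extend $\beta$ and are $t$-nested on $R$. For a cell this is the definition. On a larger box, any such vector supplies a pair $(C,\chi)$ in (\ref{eq:dp}), and its restrictions are admissible for the two subproblems.

Conversely, admissible vectors for the two subproblems both equal $\chi$ on $R_1\cap R_2=C$. They combine to a $t$-nested vector on $R$. This vector extends $\beta$, since the borders of $R_1$ and $R_2$ cover the border of $R$. As $E_R=E_{R_1}+E_{R_2}$, the claim follows by induction. The whole image has an empty border, so $F(P,\emptyset)$ is the energy of the best move.

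A segment has at most $(K+1)^{t+1}\sum_{i\le t}\binom ni\le M$ labelings with at most $t$ breaks. There are at most $n^4$ boxes, each with at most $M^4$ states and $2nM$ pairs $(C,\chi)$. Each combination takes $O(n)$ operations. \qedbox

\textbf{Corollary.} \textit{Given $\kappa$ and $\Lambda$, a $\Lambda$-regular energy on the uniform grid is minimized exactly by one nested tiered move, from any initial labeling, in time $(nK)^{O(\kappa+\Lambda)}$.}

Indeed, by Theorem 1 a minimizer is itself a $t$-nested move that does not use $\circ$.

\section{Data terms from scenes}\label{sec:data}

We now derive (\ref{eq:main}). Work on the uniform grid, and fix a scene $g$ with at most $\gamma$ breaks on each row and each column. We consider three models for the uncorrupted data terms $A_p$.

\emph{(a) No noise.} Each $A_p$ attains its minimum at $g_p$. Ties are allowed, and $A_p$ may be constant.

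\emph{(b) Gaussian noise.} $A_p=A'_p+\xi_p$, with $A'$ as in (a). For each label $l$, the variables $\xi_p(l)$, $p\in P$, are i.i.d.\ centred Gaussians of variance at most $\sigma^2$. Different labels may be dependent. We require
\[
\lambda\ge C\sigma\big((\ln n)^{3/4}+\sqrt{\ln K}\big),
\]
where $C$ is a sufficiently large absolute constant.

\emph{(c) Log-likelihoods.} $A_p(l)=-\ln\pi_{p,l}(y_p)$, where the $\pi_{p,l}$ are any strictly positive probability densities on a common space. The observations $y_p$ are drawn independently from $\pi_{p,g_p}$. We require $\lambda\ge4\ln(3NK)$.

After seeing $A$, an adversary chooses pairwise terms satisfying (\ref{eq:class}), and a set $O$ of outliers with at most $\omega s$ pixels in every $s\times s$ square, for all $s$. On $O$ and on the frame it chooses $D_p$ freely. Elsewhere it sets $D_p=A_p+B_p$, where $\max_lB_p(l)-\min_lB_p(l)\le\delta$.

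\textbf{Theorem 3.} \textit{Always in model (a), and with probability at least $1-1/N$ in models (b) and (c), every energy that the adversary can produce is $\Lambda$-regular with
\[
\Lambda=\frac{\kappa\gamma}2+2\kappa\omega+\frac{\delta n}{4\lambda}.
\]
It is then minimized exactly within the time bound (\ref{eq:main}).}

\textit{Proof:} Put $r_p=\infty$ on $O$ and $r_p=\delta$ elsewhere. Let $S$ avoid the frame, and suppose it meets $a$ rows and $b$ columns. Each of these contains two edges of $\partial S$, so $|\partial S|\ge2(a+b)$. Hence
\begin{gather*}
b_g(S)\le\lambda\gamma(a+b)\le\tfrac\gamma2\,w(\partial S),\\
\delta|S|\le\delta n\min\{a,b\}\le\tfrac{\delta n}{4\lambda}\,w(\partial S).
\end{gather*}
Consider a connected component of $S$ whose smallest enclosing square has side $s$. It has at least $2s$ boundary edges and at most $\omega s$ outliers. The boundaries of the components partition $\partial S$, and $d_p=4\lambda$ on $S$. So the outliers contribute at most $2\kappa\omega\,w(\partial S)$ to (\ref{eq:R2}). Adding the three bounds proves (\ref{eq:R2}).

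Condition (\ref{eq:R1}) is trivial if $S$ meets $O$. Otherwise the terms $r_p$ cover the bias. It remains to show that, for all $S$ avoiding the frame and all $f$,
\begin{equation}\label{eq:noise}
\sum_{p\in S}\big(A_p(g_p)-A_p(f_p)\big)\le\tfrac12\big(b_f(S)+b_g(S)+w(\partial S)\big).
\end{equation}
In model (a) the left side is at most zero.

For model (b) we use an estimate that goes back to Leighton, Shor and Talagrand, in the form given by Ding and Wirth \cite[Prop.~2.2 and Eq.~(11)]{dingwirth}. There is an absolute constant $C_1$ such that, for i.i.d.\ standard Gaussians $h_p$ on $[-n,n]^2\cap\mathbb Z^2$ and $x>0$, with probability at least $1-2e^{-x^2/2}$ every connected subset $S$ satisfies
\[
\Big|\sum_{p\in S}h_p\Big|\le\big(C_1(\ln n)^{3/4}+x\big)|\partial S|.
\]
The boundary is taken in $\mathbb Z^2$, which makes no difference for sets avoiding the frame. Summing over components removes the connectivity requirement. Apply this to each label with $x=\sqrt{2\ln(2KN)}$. If $C$ is large enough, then with probability at least $1-1/N$,
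\begin{equation}\label{eq:flow}
\Big|\sum_{p\in S}\xi_p(l)\Big|\le\tfrac14w(\partial S)\quad\text{for all $l$ and $S\subseteq P\setminus Z$.}
\end{equation}
Now split $S$ into the sets $S_l=\{p\in S:f_p=l\}$. Then
\[
\Big|\sum_{p\in S}\xi_p(f_p)\Big|\le\tfrac14\sum_lw(\partial S_l)=\tfrac14w(\partial S)+\tfrac12b_f(S).
\]
Adding the same bound for $g$ gives (\ref{eq:noise}).

For model (c) we use a description length argument, as in \cite{barron}. Consider a non-empty $S$ with a labeling $f$ of $S$. Let $j\ge1$ count the edges of $\partial S$ together with the breaks of $f$ inside $S$. The exponential of the left side of (\ref{eq:noise}) is a likelihood ratio, with mean $1$. By Markov's inequality, the left side exceeds $\lambda j/2$ with probability at most $e^{-\lambda j/2}\le(3NK)^{-2j}$.

Deleting these $j$ edges from the grid leaves at most $j$ components besides the one containing the frame. Each is either outside $S$, or inside $S$ with a single label. So at most $(2N)^j(K+1)^j\le(4NK)^j$ pairs $(S,f)$ have a given $j$. The total failure probability is at most $\sum_{j\ge1}(2N)^{-j}\le1/N$.

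The last sentence of the theorem follows from the Corollary. \qedbox

We note four special cases, each with $\kappa$ fixed.

\textit{Seeded segmentation:} Let the data be zero except on the frame, on a fixed number of horizontal or vertical scribbles, and at a fixed number of seeds. Then $\gamma=\delta=0$ and $\omega$ is bounded. The minimum is found in polynomial time, for any number of labels and any learnt pairwise terms in the class.

\textit{Photomontage:} Let a fixed number $K$ of images have convex fields of view that cover the canvas. The data term only forbids an image outside its field, as in \cite{szeliski,vwt}. Giving each pixel the first image that covers it yields a scene with $\gamma\le2K$. The optimal montage is thus computable in polynomial time, for any seam costs in $[\lambda,\kappa\lambda]$ that depend on position and labels.

\textit{Image denoising:} Fan and Guan \cite{fanguan} study least squares with a Potts penalty of order $\sigma^2\log N$, and minimize it approximately by expansion moves. Restrict the levels to a set of polynomial size that contains the true ones. With a large enough constant in the penalty, this is model (c). For bounded $\gamma$, the exact minimizer is then found in polynomial time with high probability, however close together the levels are.

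\textit{Arbitrary data:} Any data terms of range at most $\delta$ are covered, with $A=0$ and $g$ constant. The exponent is $O(1+\delta n/\lambda)$, in place of the exponent $n$ of column-by-column dynamic programming.

\section{General weights and planar graphs}\label{sec:planar}

Contrast-sensitive weights may range over many orders of magnitude. Absorbing their range $W$ into $\kappa$ would multiply our exponent by $W$. Here we reduce this factor to $\log(NW)$, and drop the grid altogether.

\textbf{Theorem 4.} \textit{Let $G$ be a connected simple plane graph with $N\ge3$ vertices and weights in $[1,W]$. Let $Z$ be non-empty and covered by the boundaries of $k$ faces. Given $w$, $Z$, $k$, $\kappa$ and $\Lambda$, a $\Lambda$-regular energy can be minimized exactly in time
\[
(NK)^{O(k(\kappa+\Lambda)\log(NW))}
\]
times a polynomial in the length of the (rational) input.}

For example, if the data terms vanish outside $Z$, then $\Lambda=0$: take $g$ constant and $r=0$.

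Rows and columns are no longer suitable cuts. We compute paths to replace them, show that three such paths form a separator, and then run a dynamic program. Put $\tau=\lceil3\kappa+4\Lambda\rceil$. By Theorem 1, every minimizer is $\tau$-light.

Insert a new vertex in each face and join it to every corner of that face. The result $\hat G$ triangulates the sphere, possibly with parallel edges. It has at most $6N$ triangles and $9N$ edges, and each edge lies on exactly two triangles. We label the new vertices too, although the energy ignores them. Assign each term of the energy to a triangle containing its vertices. Fix a root vertex $o$, and put
\[
\rho=3+(\tau+1)\ln(3NW),\qquad t=\lceil k(2\rho+1)\rceil .
\]

\textbf{Lemma 1.} \textit{In polynomial time one can compute, for each vertex $v$ of $\hat G$, a list of at most $9N$ paths from $v$ to $o$ with the following property. Every labeling of $\hat G$ that is $\tau$-light on $G$ has at most $t$ breaks on some path of each list.}

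\textit{Proof:} Let $Q$ be the polytope of edge lengths $\nu_e\in[0,1]$ on $\hat G$ that satisfy
\[
\sum_{e\in\Nb,\ e\subseteq S}w_e\nu_e\le\tau\,w(\partial S)\qquad\text{for all }S\subseteq P\setminus Z.
\]
The indicator vector of the breaks of a light labeling lies in $Q$. We first show, by region growing \cite{lr}, that $\hat G$ has diameter at most $t$ under every $\nu\in Q$.

Let $v\in P$ be at distance $x_0$ from $Z$ in $G$. For $0\le x<x_0$, let $S_x$ be the closed ball of radius $x$ about $v$ in $G$. It is non-empty and avoids $Z$, so $c(x)=w(\partial S_x)\ge1$. Put $I(x)=\int_0^xc(y)\,dy$. An edge $e$ belongs to $\partial S_y$ for an interval of $y$ of length at most $\nu_e\le1$. It contributes to $I(x)$ only if it has an end in $S_x$. Therefore
\[
I(x)\le\sum_{e\subseteq S_x}w_e\nu_e+c(x)\le(\tau+1)\,c(x).
\]
If $x_0>1$, then $I(1)\ge1$, and $(\ln I)'\ge1/(\tau+1)$ almost everywhere on $(1,x_0)$. Also $I(x_0)\le3NW$. In all cases, then, $x_0\le\rho-2$.

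So every vertex of $\hat G$ is within $\rho$ of one of the $k$ new vertices in the faces covering $Z$. Assign it to such a centre. Adjacent vertices have centres within $2\rho+1$ of each other. Since $\hat G$ is connected, its diameter is at most $2\rho+(k-1)(2\rho+1)\le t$.

The list for $o$ is the trivial path. For $v\ne o$, let $X_v$ be the polytope of capacities $z_e\in[0,1]$ that can carry a unit flow from $v$ to $o$. For each $\nu\in Q$, a shortest path gives some $z\in X_v$ with $\nu\cdot z\le t$. By the minimax theorem, a single $z\in X_v$ has $\nu\cdot z\le t$ for all $\nu\in Q$.

Such a $z$ can be found in polynomial time by the equivalence of separation and optimization \cite{gls}. Separation over $Q$ amounts to minimizing the submodular function $\tau w(\partial S)-\sum_{e\subseteq S}w_e\nu_e$. We can therefore maximize $\nu\cdot z$ over $Q$, which separates the constraints $\nu\cdot z\le t$. A minimum cut separates over $X_v$.

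Finally, decompose an acyclic unit flow within the capacities $z$ into at most $9N$ paths. For each $\nu\in Q$, their average length, weighted by flow, is at most $\nu\cdot z\le t$. \qedbox

The paths may cross, so they need not form a tree, and the fundamental cycle separator of \cite{lt} does not apply directly. We use instead a parity argument of the kind behind Gromov's overlap theorem \cite{gromov}.

A {\em tripod} consists of the three edges of a triangle and one listed path from each of its corners. We regard a face of a connected subgraph $H$ of $\hat G$ as a set of triangles, namely a maximal set connected across edges outside $H$.

\textbf{Lemma 2.} \textit{Choose one listed path $\Pi_v$ for each vertex $v$, and let $Y_\Delta$ be the resulting tripod of the triangle $\Delta$. For any non-negative weights on the triangles, there is a $\Delta$ such that every face of $Y_\Delta$ other than $\{\Delta\}$ has at most half of the total weight.}

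\textit{Proof:} Suppose that every $Y_\Delta$ has a face $R_\Delta\ne\{\Delta\}$ with more than half of the weight. All sums below are modulo 2. For an edge $e=vv'$, the edge set $\Pi_v+e+\Pi_{v'}$ has even degrees. On the sphere it is therefore the boundary of exactly two sets of triangles, which are complementary.

If $e$ is a side of $\Delta$, this boundary lies in $Y_\Delta$. Hence $R_\Delta$ is contained in one of the two sets, which must be strictly the heavier. Let $T_e$ be the lighter set. It depends only on $e$, and is disjoint from $R_\Delta$.

The sum of $T_e$ over the three sides of $\Delta$ has those three sides as its boundary, so it is $\{\Delta\}$ or the complement of $\{\Delta\}$. It is disjoint from $R_\Delta$, so it is $\{\Delta\}$. Add these identities over all $\Delta$. Each $T_e$ occurs twice, so one side is empty, while the other contains every triangle. This is a contradiction. \qedbox

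\textit{Proof of Theorem 4:} Put $J=\lceil\log_2(6N)\rceil$ and $b=24(t+1)$. A {\em region of level $j$}, for $0\le j\le J$, is a pair $(H,R)$, where $H$ is a union of $2j$ tripods and $R$ is a face of $H$. At level $0$ we take $H=\{o\}$. Every tripod contains $o$, so $H$ is connected.

The {\em border} of the region is the graph formed by the edges of $H$ that lie on triangles of $R$. It is empty at level $0$. At other levels it is connected, being the boundary of a face of a connected plane graph. It contains every vertex that $R$ shares with a triangle outside $R$, as one sees by turning around that vertex. A {\em state} is a labeling $\beta$ of the border with at most $b$ breaks. Write $E_R$ for the energy assigned to the triangles of $R$.

We define $F_j(H,R,\beta)$ as follows. If $R$ is a single triangle, then $\beta$ labels its corners, and the value is $E_R(\beta)$. Otherwise, if $j=J$, the value is $\infty$. In the remaining case we minimize over two tripods $Y_1,Y_2$, and over the labelings of $Y_1\cup Y_2$ that have at most $6(t+1)$ breaks and agree with $\beta$. The quantity minimized is
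\[
\sum_{R'}F_{j+1}(H',R',\beta'),\qquad H'=H\cup Y_1\cup Y_2,
\]
where $R'$ runs over the faces of $H'$ inside $R$. The border of $R'$ lies in the union of $Y_1$, $Y_2$ and the border of $R$, so its labeling $\beta'$ is determined. If $\beta'$ is not a state, the term is $\infty$.

There are $O(N^4)$ tripods, and hence $N^{O(\log N)}$ regions. A connected border has at most $(9N+1)^bK^{b+1}$ states, and the labelings of $Y_1\cup Y_2$ are counted in the same way. Since $t\ge\ln N$, the table takes $(NK)^{O(t)}$ operations to fill.

Every finite entry equals $E_R$ at some labeling that extends $\beta$. This follows by induction, since the faces $R'$ meet only on their borders, where they agree, and their borders cover that of $R$. So tracing back from level $0$ gives a labeling whose energy is the computed value.

It remains to show that this value is at most $E(f)$ for a minimizer $f$, extended arbitrarily to $\hat G$. By Lemma 1, choose each $\Pi_v$ to have at most $t$ breaks of $f$. Then each $Y_\Delta$ has at most $3(t+1)$. Given a region $(H,R)$, let the {\em load} of a triangle of $R$ be the number of its sides that lie in $H$ and are breaks of $f$. The load of the region is the sum over its triangles. It bounds the number of breaks on the border.

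We claim that a region of level $j$ with load at most $b$ and at most $2^{J-j}$ triangles has $F_j\le E_R(f)$ in the state given by $f$. This is clear for a single triangle. Otherwise $j<J$, and we apply Lemma 2 twice, with weight zero outside $R$. We obtain $Y_1$ from unit weights on $R$, and $Y_2$ from the loads, and we label both by $f$.

Each $R'$ lies in a face of $Y_1$ and in a face of $Y_2$. So either it is a single triangle, with load at most $3$, or it has at most $|R|/2$ triangles and inherits at most half of the old load. In the latter case the new tripods add at most $6(t+1)$ breaks, each counted at most twice. The load of $R'$ is then at most $b/2+12(t+1)=b$. The claim follows by downward induction on $j$, and at level $0$ it proves the theorem. \qedbox

\section{Worst case complexity}\label{sec:lower}

The parameters of our algorithms appear in the exponent. We show that this reflects the problem, by reductions from Clique. The second construction follows the standard reduction to Grid Tiling \cite{cygan}.

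\textbf{Theorem 5.} \textit{Let $\Gamma$ be a simple graph with $q$ vertices and at least one edge, and let $2\le s\le q$. In polynomial time one can construct an energy $E$ and a number $T$ such that $\min E\le T$ if and only if $\Gamma$ has an $s$-clique. The energy can be of either of the following kinds.}

\textit{(i) It is on the uniform grid with $n\le3sq$, $K=4$, $\lambda=1$ and $\kappa=2$, and has the same metric on every edge. It fits model (a) with $\gamma=\omega=0$ and $\delta n\le21s$, and also with $\gamma=s$, $\omega=0$ and $\delta n\le1$.}

\textit{(ii) For any chosen integer $1\le\ell\le s$, it is on the $s\times s$ grid with $K\le s^2q^2$, $\kappa=22\ell$ and weights in $[1,2^{s/\ell}]$. Its data terms vanish off the frame. For $\ell=s$ all weights are $1$.}

\textit{Proof:} (i) Number the vertices of $\Gamma$ from $1$ to $q$. Divide the columns into {\em walls} $0,\dots,s$, each of $q$ columns, with $q-1$ further columns between consecutive walls. There are then $q$ places between walls $j-1$ and $j$ at which a row can change label. Divide the rows in the same way.

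A label is a pair of bits $(\alpha,\alpha')$, and $V$ is the Hamming distance. A pixel in column wall $j$ pays $3/q$ if $\alpha\not\equiv j\pmod 2$. A pixel in row wall $i$ pays $3/q$ if $\alpha'\not\equiv i\pmod2$. Call this energy $E_0$. It is a sum of separate energies for the two bits.

Consider the cost of $\alpha$ along one row, counting data terms and horizontal edges. If $h$ walls have no correct pixel in this row, the data cost at least $3h$, and $\alpha$ changes at least $s-2h$ times. The row thus costs at least $s$. Equality holds exactly when all its wall pixels are correct and there is one change between each pair of consecutive walls. The vertical edges cost nothing exactly when all rows agree. The same argument applies to $\alpha'$ along columns.

Hence $\min E_0=T:=2sn$. The minimizers are the {\em stripe patterns}, given by places $x_1,\dots,x_s$ for the changes of $\alpha$ and $y_1,\dots,y_s$ for those of $\alpha'$, all in $\{1,\dots,q\}$. Every value of $E_0$ is a multiple of $1/q$, so other labelings cost at least $T+1/q$.

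Let place $x$ before column wall $j$ lie between columns $c$ and $c+1$. Let place $y$ before row wall $i$ lie between rows $r$ and $r+1$. Put $\phi_p=\alpha_p\alpha'_p$. On a stripe pattern,
\[
(-1)^{i+j}\big(\phi_{r,c}-\phi_{r,c+1}-\phi_{r+1,c}+\phi_{r+1,c+1}\big)
\]
equals $1$ if $x_j=x$ and $y_i=y$, and $0$ otherwise. Call $(i,j,x,y)$ {\em forbidden} if $i=j$ and $x\ne y$, or if $i\ne j$ and $xy$ is not an edge of $\Gamma$. Summing the expression over all forbidden tuples gives $\sum_pa_p\phi_p$, with $|a_p|\le4$. Set
\[
E=E_0+\frac1{9qn^2}\sum_pa_p\phi_p .
\]
The added term is less than $1/q$ in absolute value, so only stripe patterns can have $E\le T$. A stripe pattern does so exactly when it uses no forbidden tuple. This means that $x_i=y_i$ for all $i$ and that these vertices form a clique.

Each data term has range at most $7/q$, which gives the first set of parameters. For the second, take any stripe pattern as the scene and the added term as the bias.

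(ii) Give pixel $(i,j)$ its own set of labels $(i,j,x,y)$. Here $x,y$ are vertices of $\Gamma$ that are equal if $i=j$ and adjacent otherwise. Let $L$ be the union of these disjoint sets. A pixel is {\em proper} if it takes one of its own labels. Proper neighbours are {\em compatible} if they agree in $x$ when they share a row, and in $y$ when they share a column. A labeling with all pixels proper and all neighbours compatible exists exactly when $\Gamma$ has an $s$-clique.

Put $\eta_c=2^{\lfloor(s-c)/\ell\rfloor}$. The edges within column $c$, and those between columns $c$ and $c+1$, have weight $\eta_c$. An edge of weight $w$ costs $0$ if its labels are equal, $w$ if its ends are proper and compatible, and $\kappa w$ otherwise. We call it {\em free} in the first case and {\em dear} in the last. Let $T$ be the total weight of all edges. An improper frame pixel pays $T+1$, and there are no other data terms.

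We may thus assume that the frame is proper. Then
\[
E-T=(\kappa-1)\,w(\text{dear})-w(\text{free}),
\]
and every free edge has an improper end. If all pixels are proper, $E\le T$ holds exactly when all neighbours are compatible. It remains to show that $E>T$ if some pixel is improper.

For each row $i$ with an improper pixel, let $c\ge2$ be the first column in which row $i$ or row $i+1$ has one. Consider the cell on rows $i,i+1$ and columns $c-1,c$. Its left pixels are proper, and at least one of its right pixels is not. This cell contains a dear edge. Otherwise all its edges at improper pixels would be free, which would force two distinct proper pixels to share a label.

This dear edge has weight at least $\eta_c$. The edges at the improper pixels of row $i$ weigh at most $\sum_{c'\ge c}5\eta_{c'}\le10\ell\eta_c$ in total. Each dear edge is used for at most two rows, so $w(\text{free})\le20\ell\,w(\text{dear})$. Since $\kappa-1>20\ell$ and a dear edge exists, $E>T$. \qedbox

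Suppose that the linear dependence of the exponent (\ref{eq:main}) on any one of $\kappa$, $\gamma$ and $\delta n/\lambda$ could be made sublinear, with the others bounded. By (i), or by (ii) with $\ell=s$, we could then find $s$-cliques in time $q^{o(s)}$.

Now take $\ell=1$ in (ii), so that $\kappa=22$, $\Lambda=0$ and $k=1$. An exponent $o(\log(NW))$ in Theorem 4 would have the same consequence. A running time polynomial in $N$, $K$ and $W$ would imply $\mathrm{FPT}=\mathrm{W}[1]$. Without a bound on $W$, the problem is NP-hard. This contrasts with planar multiway cut, which is polynomial for terminals on one face whatever the weights \cite{pandey}.

\section{Discussion and Conclusion}\label{sec:disc}

Tiered moves showed that a restriction on the shape of a move can take the place of a restriction on the pairwise terms. We have shown that, for regular data, every minimizer already obeys a restriction of this kind. The relevant property is the amount of boundary inside a window relative to the perimeter of the window. Convexity of the regions plays no role. The hypothesis can often be read off the model, as for seeded segmentation and photomontage, and then the output is known to be a global minimum.

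The method has clear limitations. The exponents are large, and we report no experiments. They grow with the complexity of the scene, as Theorem 5 indicates they must in the worst case. Our noise models require the smoothness weight to grow slowly with the image size, and we do not know whether exact inference is polynomial for constant noise and smoothness at arbitrarily low contrast. We also do not know whether the factor $k$ in Theorem 4 can be reduced to $\sqrt k$, as it can for multiway cut \cite{kleinmarx,pandey}. Finally, Alg.~1 remains a valid move for any pairwise energy when $t$ is small, and already at $t=2$ it contains the tiered moves in both directions. Whether it can be made fast in that range is open.

\end{document}
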